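# The exact value of knowing the truncation distribution for randomly right-truncated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric estimators for randomly truncated data use a model for the truncation distribution $G$ in order to gain efficiency. We determine the largest possible gain, over all decision problems with bounded loss about the truncated distribution $F$. A problem that has minimax risk $r$ with $n$ observations and $G$ known can be solved with risk at most $\Psi_c(r)+o(1)$ with $cn$ observations and $G$ unknown, for any $c>1$. The curve $\Psi_c$ is an explicit Gaussian power function built from the canonical correlations $\rho_j$ of an observed pair, and it cannot be lowered at any point. We also prove that $\prod_j(1-\rho_j^2)$ equals the probability $p$ of being observed. In the worst case, knowing $G$ is therefore worth exactly a factor $1/(1-\rho_1^2)\le1/p$ in sample size or, at asymptotically equal sample sizes, a factor $p^{-1/2}$ in the probability of success. It is worth only $o(n)$ observations when the risk tends to zero, and also in tail-index estimation. Neither smoothness nor an ordering of the two tails is assumed.

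## 1. Introduction

Let $\mathbf X$ and $\mathbf Y$ be independent positive random variables with distribution functions (df's) $F$ and $G$, and suppose that a copy of $(\mathbf X,\mathbf Y)$ is recorded only if $\mathbf X\le\mathbf Y$. Write $\overline G=1-G$. Given their number, the recorded pairs $(X_i,Y_i)$ are independent with law
$$
P_{F,G}(dx,dy)=p^{-1}\mathbf 1(x\le y)\,dF(x)\,dG(y),\qquad p=\int\overline G\,dF .
$$
Its marginals are $dF^*=p^{-1}\overline G\,dF$ and $dG^*=p^{-1}F\,dG$. The object of interest is $F$.

When $G$ is unknown, the standard estimator of $F$ is that of Lynden-Bell (1971), studied by Woodroofe (1985) and Keiding and Gill (1990). Wang (1989) showed that a parametric model for $G$ leads to an estimator with smaller asymptotic variance. Moreira and de Uña-Álvarez (2010, 2012) carried this approach over to double truncation and to density estimation.

For heavy-tailed data, tail-index estimators that need no model for $G$ were proposed by Gardes and Stupfler (2015), Worms and Worms (2016) and Benchaira et al. (2016). Mancer, Necir and Benchaira (2021) built one on Wang's estimator, with the aim of bringing its gain to the tail. Their simulations show a smaller mean squared error. However, the Gaussian limit in their Theorem 2.1 is the same as the nonparametric one in Theorem 2.1 of Benchaira et al. (2016). This leaves open whether a better use of the model would gain more.

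These works compare particular estimators. Information bounds (Bickel et al., 1993) compare the best estimators, but only locally and for functionals estimable at the rate $\sqrt n$. They do not cover tail indices, extreme quantiles, densities or tests against large classes of alternatives. We therefore ask the general question: how much can knowledge of $G$ be worth in an arbitrary statistical problem about $F$?

We give the exact asymptotic answer. It shows that the local Gaussian problems of information theory are the worst among all decision problems. The upper bound comes from a reduction in three steps, which is the same for every problem.

1. We round the $Y_i$ down to a finite grid, except in the far tail, and discard the few pairs that the rounded values would have truncated.
2. A small pilot sample provides a weight function $\widehat w$ close to $\overline G$.
3. From the remaining data we select a subsample which imitates a sample truncated with the *known* weight $\widehat w$. A rule designed for known truncation is then applied to it.

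Several ingredients have precedents. Measuring information by additional observations goes back to Le Cam (1974); see also Low and Zhou (2007). Pilot samples are used in the comparison of experiments by Nussbaum (1996). Gaussian shift experiments are compared by Hansen and Torgersen (1974). Transforming a sufficient statistic and then rebuilding a sample is the device used for sample amplification by Axelrod et al. (2022). Finally, through the matrix-tree theorem, the finite version (4.4) of our product formula is equivalent to the weighted count of spanning trees of Ferrers graphs by Ehrenborg and van Willigenburg (2004). We give a short direct proof of it.

Section 2 states the results. Section 3 applies them to Wang's model, to Burr distributions and to the tail index. The proofs are in Section 4, and three lemmas are proved in the Appendix.

## 2. Main results

We make two assumptions.

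- **[A1]** $F$ belongs to a set $\mathbb F$ of continuous, strictly increasing df's on $(0,\infty)$ which is compact in the uniform norm.
- **[A2]** $G$ belongs to a set $\mathbb G$ of df's, continuous on $[0,\infty)$ with $G(0)=0$, which is compact in the uniform norm. Each satisfies $\overline G(x)>0$ for all finite $x$. Mass at $+\infty$ is allowed.

For instance, $\mathbb F$ may consist of all laws whose density lies between two fixed positive integrable functions, and likewise $\mathbb G$. Positivity of $\overline G$ is the usual identifiability condition. Any other interval may replace $(0,\infty)$ by a monotone transformation. By compactness, $p_0:=\inf_{\mathbb F\times\mathbb G}p>0$.

Let $K\psi(x)=\mathbf E[\psi(Y)\mid X=x]$, acting from the centred functions in $L^2(G^*)$ to those in $L^2(F^*)$. Its singular values $\rho_1\ge\rho_2\ge\cdots$ are the canonical correlations of $(X,Y)$. Put
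$$
e_j=1-\rho_j^2 .
$$
If $F$ is tilted in a direction $h$, the Fisher information is $\operatorname{Var}h(X)$ when $G$ is known. When $G$ is unknown it is
$$
\min_\psi\operatorname{Var}\big(h(X)+\psi(Y)\big)=\mathbf E\operatorname{Var}(h(X)\mid Y).
$$
The $e_j$ are the eigenvalues of the second form relative to the first. They are thus the principal relative efficiencies.

**Theorem 2.1.** *Under [A1]–[A2], $K$ is a Hilbert–Schmidt operator and*
$$
\prod_{j\ge1}e_j=p .
$$

A *decision problem* consists of a set $\mathcal F_n\subset\mathbb F$, a measurable space of actions, and a loss $L_n(F,a)\in[0,1]$ measurable in the action $a$. All three may depend on $n$ in any way. For a possibly randomized rule $\delta$ based on $m$ recorded pairs, let $R_m(\delta;F,G)$ be its expected loss. The minimax risk of a statistician who knows $G$ is
$$
r_n(G)=\inf_\delta\sup_{F\in\mathcal F_n}R_n(\delta;F,G).
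$$

Let $Z_1,Z_2,\dots$ be independent standard normal variables. For $c>1$ put $\sigma_j^2=\max\{1,1/(ce_j)\}$. Only a finite number $J$ of the $\sigma_j$ exceed 1. Define, for $r\ge0$,
$$
\Psi_c(r)=\Psi_c(r;F,G)=\sup\big\{\mathbf E\varphi(\sigma_1Z_1,\sigma_2Z_2,\dots):\ 0\le\varphi\le1,\ \mathbf E\varphi(Z_1,Z_2,\dots)\le r\big\}.\tag{2.1}
$$
If $ce_1\ge1$, then $\Psi_c(r)=r$ on $[0,1]$. Otherwise the Neyman–Pearson lemma gives, with $\alpha_j=1-ce_j$,
$$
\Psi_c(r)=\mathbf P\Big(\sum_{j\le J}\frac{\alpha_jZ_j^2}{ce_j}>\tau\Big),\quad\text{where }\tau\text{ solves}\quad \mathbf P\Big(\sum_{j\le J}\alpha_jZ_j^2>\tau\Big)=r.\tag{2.2}
$$

Our main result is the following.

**Theorem 2.2.** *Assume [A1]–[A2] and let $c>1$. For every sequence of decision problems there are rules $\widehat\delta_n$, based on $\lceil cn\rceil$ pairs and not depending on the true $G$, such that*
$$
R_{\lceil cn\rceil}(\widehat\delta_n;F,G)\le\Psi_c\big(r_n(G);F,G\big)+o(1)\qquad\text{for all }F\in\mathcal F_n,\ G\in\mathbb G .
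$$
*The term $o(1)$ depends only on $n$, $c$, $\mathbb F$ and $\mathbb G$.*

When $ce_1\ge1$ the bound is attained by a constant loss. It is attained in all other cases too.

**Theorem 2.3.** *Let $(F,G)$ be as in [A1]–[A2], let $1<c<1/e_1$ and let $0<r<1$. There are sets $\mathcal F_n$ and $\mathcal G_n$, which shrink to $F$ and $G$ and lie in classes satisfying [A1]–[A2], and losses with values in $\{0,1\}$, such that*
$$
\limsup_n\sup_{G'\in\mathcal G_n}r_n(G')\le r,\qquad
\liminf_n\ \inf_\delta\sup_{\mathcal F_n\times\mathcal G_n}R_{\lceil cn\rceil}(\delta;F',G')\ge\Psi_c(r;F,G).
$$

By Lemma 6.1, $\Psi_c$ is continuous in $(F,G)$, so the two theorems match. Combined with Theorem 2.1, they give bounds in terms of $p$.

**Corollary 2.1.** *The risk $R$ of the rule in Theorem 2.2 satisfies the following, uniformly in $(F,G)$.*

1. *$R\le r_n(G)+o(1)$ if $c\ge1/e_1$, and in particular if $c\ge1/p$.*
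2. *$1-R\ge\sqrt p\,\big(1-r_n(G)\big)-o(1)$.*
3. *$R\le p^{-1/2}\,r_n(G)^{p/2}+o(1)$.*

*Bounds 2 and 3 can also be achieved with $(1+o(1))n$ pairs. At every $(F,G)$, the threshold $1/e_1$ in 1 is the smallest possible, and $\sqrt p$ is the largest constant for which 2 holds for all $c>1$.*

Part 1 says that knowing $G$ is never worth more observations than were lost to truncation. Part 3 says that whatever can be done with vanishing risk when $G$ is known can be done without $G$, at the cost of $o(n)$ observations. This covers every convergence rate, sharp constant or detection boundary that is expressed by an error probability tending to zero.

For tail problems the same holds at every level of risk. Let $m_n\to\infty$ arbitrarily slowly, with $m_n\le\sqrt n/2$. For a df $F'$, write $F'\sim_nF$ if
$$
|dF'/dF-1|\le m_n/\sqrt n\quad\text{and}\quad dF'/dF\text{ is constant on }(m_n,\infty).
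$$
Such a change leaves the law of the excesses over $m_n$, and hence the tail index, exactly as it was. Let
$$
r_n^+(G)=\inf_\delta\ \sup_{F\in\mathcal F_n}\ \sup_{F'\sim_nF}\mathbf E_{F',G}\,L_n(F,\delta),
$$
where $\delta$ is based on $n$ pairs. This is the minimax risk, for known $G$, of rules that must tolerate these changes.

**Theorem 2.4.** *Assume [A1]–[A2]. For every sequence of decision problems there are rules based on $(1+o(1))n$ pairs, not depending on the true $G$, whose risk is at most $r_n^+(G)+o(1)$, uniformly over $F\in\mathcal F_n$ and $G\in\mathbb G$.*

## 3. Examples

### 3.1. Wang's semiparametric model

A statistician who knows only that $G\in\{G_\theta\}$ cannot do better than one who knows $G$. Theorems 2.2 and 2.4 therefore bound the gain from every parametric model.

Theorem 2.1 also gives the total gain in information. Let $s$ be the score vector of $G_\theta$, with finite and nonsingular variance, and let $\Pi$ be the projection onto the span of its centred components. The information operator for $F$ is $I-K\Pi K^*$ in Wang's model and $I-KK^*$ in the nonparametric model. By Sylvester's identity,
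$$
\det(I-K\Pi K^*)=\det(I-\Pi K^*K\Pi)=\frac{\det\mathbf E\operatorname{Var}(s(Y)\mid X)}{\det\operatorname{Var}s(Y)} .
$$
Hence the product of all efficiencies of the nonparametric model relative to Wang's is
$$
p\,\frac{\det\operatorname{Var}s(Y)}{\det\mathbf E\operatorname{Var}(s(Y)\mid X)} .
$$

### 3.2. Burr truncated by Burr

Suppose that $\overline G=\overline F^{\,\nu}$, so that $p=1/(1+\nu)$. This is scenario S1 of Mancer et al. (2021), where $\nu=\gamma_1/\gamma_2$ is the ratio of the tail indices. With $\xi=\overline F(X)$ and $\zeta=\overline F(Y)$ we have
$$
\mathbf E[\zeta^j\mid X]=\frac{\nu}{\nu+j}\,\xi^j,\qquad \mathbf E[\xi^j\mid Y]=\frac{1+\zeta+\dots+\zeta^j}{j+1}.
$$
Thus $KK^*$ is triangular on the polynomials in $\xi$, which are dense, and
$$
\rho_j^2=\frac{\nu}{(j+1)(j+\nu)} .
$$
The case $\nu=1$ is the calculation of Terrell (1983) for two order statistics. The product of the $e_j$ telescopes to $p$, as it must.

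The sample-size factor is $1/e_1=2/(1+p)$. For the values $(\gamma_1,\gamma_2)=(0.6,1.4)$ and $(0.6,5.4)$ used by Mancer et al., it is about $1.18$ and $1.05$.

For general distributions, the factor $1/p$ cannot be improved. Let $F$ put masses $a$ and $1-a$ on $(0,1)$ and $(2,3)$, and let $G$ put masses $b$ and $1-b$ on $(1,2)$ and $(3,4)$. The squared correlation of $\mathbf 1(X>2)$ and $\mathbf 1(Y>2)$ is then $(1-a)b=1-p$. Approximating these laws in total variation by laws with full support gives $e_1/p\to1$.

### 3.3. The tail index

Fix $\beta>0$ and $\Gamma\subset(0,\infty)$. In the spirit of Hall and Welsh (1984), let $\mathcal H(A)$ be the set of df's such that, for some $\gamma_1\in\Gamma$ and $C>0$,
$$
\big|\overline F(x)/(Cx^{-1/\gamma_1})-1\big|\le Ax^{-\beta},\qquad x\ge1 .
$$
Take $\mathcal F_n=\mathcal H(A)\cap\mathbb F$, $m_n=\log n$, and any loss that depends on $F$ only through $\gamma_1$.

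If $F'\sim_nF$, then $\overline{F'}/\overline F$ is constant beyond $m_n$ and equals $1+O(m_n/\sqrt n)$ everywhere. So $F'$ has the same $\gamma_1$ and belongs to $\mathcal H(A+O(m_n^{1+\beta}/\sqrt n))$. For large $n$, $r_n^+(G)$ is therefore at most the minimax risk, with $G$ known, over those members of $\mathcal H(A+n^{-1/3})$ that lie within $n^{-1/3}$ of $\mathcal F_n$.

By Theorem 2.4, this risk is attained without knowing $G$ from $(1+o(1))n$ pairs. Up to this vanishing enlargement of the class, no model for $G$ gives a first-order minimax gain for the tail index. The usual restriction $\gamma_1<\gamma_2$ is not needed, and $G$ may even be light-tailed.

## 4. Proof of Theorems

Throughout, $\|\cdot\|$ is the total variation distance, with values in $[0,1]$.

### 4.1. Proof of Theorem 2.1

Let $0<\eta<1/4$. Choose points $0=t_0<t_1<\dots<t_{d-1}=T$, with cells $I_k=(t_{k-1},t_k]$ for $k<d$ and $I_d=(T,\infty)$, such that for all $F\in\mathbb F$ and $G\in\mathbb G$,
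$$
F(I_k)\le\eta\ \ (k\le d),\qquad \overline G(t_k)\ge(1-\eta)\overline G(t_{k-1})\ \ (k<d),\qquad \overline F(T)\le\eta F(t_1).\tag{4.1}
$$
This is possible by compactness. We first take $t_1$ small and then $T$ large. We then fill in the grid, using equicontinuity and $\inf_{\mathbb G}\overline G(T)>0$. Put $t_d=\infty$.

Let $x^\circ=t_k$ for $x\in I_k$ with $k<d$, and let $x^\circ=x$ for $x>T$. Define labels by
$$
\kappa(x)=k\ \ (x\in I_k),\qquad \ell(y)=k-1\ \ (y\in I_k,\ k<d),\qquad \ell(y)=d\ \ (y>T).
$$
Call a recorded pair *retained* if $\kappa(X)\le\ell(Y)$. Almost surely, this means $Y>X^\circ$. Set
$$
u_k=F(I_k)\ \ (k<d),\qquad u_d=\int_{I_d}\frac{\overline G}{\overline G(T)}\,dF,\qquad v_l=G\{\ell=l\},
$$
$$
U_k=\sum_{i\le k}u_i,\qquad V_k=\sum_{l\ge k}v_l=\overline G(t_k\wedge T),\qquad p^\circ=\sum_ku_kV_k=\int\overline G(x^\circ)\,dF(x).
$$
A pair is retained with probability $p^\circ/p\ge1-\eta$. The labels of a retained pair have the law
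$$
\pi_{kl}=u_kv_l\,\mathbf 1(k\le l)/p^\circ.\tag{4.2}
$$
Let $e_1^\circ\le\dots\le e_{d-1}^\circ$ be the eigenvalues of the form $\mathbf E_\pi\operatorname{Var}(h_\kappa\mid\ell)$ relative to $\operatorname{Var}_\pi h_\kappa$, for $h\in\mathbb R^d$ modulo constants. Put $e_j^\circ=1$ for $j\ge d$.

Write $\bar h_k=U_k^{-1}\sum_{i\le k}u_ih_i$ and
$$
z_k(h)=(u_kU_{k-1}/U_k)^{1/2}(h_k-\bar h_{k-1}),\qquad 2\le k\le d .
$$
The updating formula for a weighted variance gives $\sum_{k\le l}u_k(h_k-\bar h_l)^2=\sum_{k=2}^lz_k^2$. Therefore
$$
\mathbf E_\pi\operatorname{Var}(h_\kappa\mid\ell)=\frac1{p^\circ}\sum_{k=2}^dV_kz_k^2,\qquad \operatorname{Var}_{u/U_d}h=\frac1{U_d}\sum_{k=2}^dz_k^2.\tag{4.3}
$$
For any probability vector $q$, the form $\operatorname{Var}_qh$ has determinant $\prod_{k=1}^dq_k$ in the coordinates $h_2,\dots,h_d$, with $h_1=0$. Apply this to $q=u/U_d$ and to the law $q_k^\circ=u_kV_k/p^\circ$ of $\kappa$. We obtain
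$$
\prod_je_j^\circ=\prod_{k=2}^d\frac{V_kU_d}{p^\circ}\cdot\prod_{k=1}^d\frac{u_k/U_d}{u_kV_k/p^\circ}=\frac{p^\circ}{U_dV_1}.\tag{4.4}
$$
As $\eta\to0$, the right side tends to $p$. By Lemma 6.1, $K$ is Hilbert–Schmidt and
$$
\Big|\prod_je_j-\prod_je_j^\circ\Big|\le\sum_j|e_j-e_j^\circ|\to0 .\qquad\square
$$

### 4.2. Proof of Theorem 2.2

Fix $c'\in(1,c)$, and then $\varepsilon\in(0,1)$ such that
$$
c'(1+\varepsilon)<(1-\varepsilon)(c-\varepsilon).\tag{4.5}
$$
Fix $\eta\le\varepsilon p_0/100$ and a grid satisfying (4.1). Put $n'=\lceil(1+\varepsilon)n\rceil$ and $n''=\lceil c'n'\rceil$. We construct rules whose excess risk is asymptotically as small as we please when $c'$ is close to $c$ and $\eta$ is small. If some step cannot be carried out, the rule takes an arbitrary action. This will happen with probability tending to zero.

To obtain uniformity, we let $(F,G)$ vary with $n$. By compactness we may assume that it converges. The quantities $u_k$ and $V_k$ then converge to positive limits, and so do the positive definite matrices defined from them below.

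For a weight function $w\ge0$, write $Q_{F,w}=w\,dF/\int w\,dF$. The law of $Y$ given $X$ does not depend on $F$. Hence $r_n(G)$ is also the minimax risk for $n$ observations from $Q_{F,\overline G}=F^*$.

**Step 1: the pilot weight.** Use the first $\lfloor\varepsilon n\rfloor$ pairs as a pilot sample. Let $M$ of them satisfy $X\le t_1<Y$. Given $M$, their $Y$-values are independent with survival function $S=\overline G/\overline G(t_1)$ on $[t_1,\infty)$. Let $\widehat S$ be their empirical survival function, with $\widehat S\equiv1$ if $M=0$. Define
$$
\widehat w(x)=\widehat S(x^\circ),\qquad
\widetilde w(x)=\begin{cases}\widehat w(x),&x\le T,\\ \widehat S(T)\,\overline G(x)/\overline G(T),&x>T,\end{cases}
\qquad \widehat w_k=\widehat S(t_k\wedge T).\tag{4.6}
$$
The weight $\widehat w$ is observable, while $\widetilde w$ is used only in the analysis. Note that
$$
\widehat w_k=V_k/V_1+O_{\mathbf P}(n^{-1/2}).\tag{4.7}
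$$

Let $\delta_{\widehat w}$ be a rule for $n'$ observations from $Q_{F,\widehat w}$ whose maximal risk over $\mathcal F_n$ is within $3/n$ of the minimax risk. It can be chosen measurably in the pilot sample. Indeed, by equicontinuity of $\mathbb F$, moving the jumps of $\widehat w$ to sufficiently close rational points changes all the laws $Q_{F,\widehat w}^{n'}$ by at most $1/n$. A countable list of rules therefore suffices.

By Lemma 6.2(b), the maximal risk of $\delta_{\widehat w}$ is at most $r_n(G)+o_{\mathbf P}(1)$. With the variable $\Delta_n$ of Lemma 6.2(a), it follows that, given the pilot sample,
$$
\text{the risk of }\delta_{\widehat w}\text{ under }Q_{F,\widetilde w}^{n'}\ \text{ is at most }\ r_n(G)+\Delta_n+o_{\mathbf P}(1).\tag{4.8}
$$
It remains to imitate a sample from $Q_{F,\widetilde w}$. The cell probabilities of this law are
$$
q_k=\widehat w_ku_k\Big/\sum_i\widehat w_iu_i ,
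$$
and $q-q^\circ\to0$ in probability by (4.7).

**Step 2: estimation of the cell probabilities.** By (4.5), with probability tending to one, at least $n''$ pairs outside the pilot sample are retained. We use the first $n''$. Up to an event of vanishing probability, they are independent copies of a retained pair and are independent of the pilot sample.

Estimate $\lambda_k=u_k/U_k$, $u_k/U_d$ and $q_k$ by the product-limit formulas
$$
\widehat\lambda_k=\frac{\#\{\kappa=k\}}{\#\{\kappa\le k\le\ell\}},\qquad
\widehat u_k=\widehat\lambda_k\prod_{i>k}(1-\widehat\lambda_i),\qquad
\widehat q_k=\frac{\widehat w_k\widehat u_k}{\sum_i\widehat w_i\widehat u_i}.
$$
Under (4.2), the variables $\mathbf 1(\kappa=k)-\lambda_k\mathbf 1(\kappa\le k\le\ell)$, taken in the order $k=d,\dots,2$, are martingale differences. Their variances are $\lambda_k(1-\lambda_k)U_kV_k/p^\circ$. Hence the variables $\sqrt{n''}(\widehat\lambda_k-\lambda_k)$ are asymptotically independent centred normal, with variances $\lambda_k(1-\lambda_k)p^\circ/(U_kV_k)$.

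Put $h_k=\log(\widehat u_kU_d/u_k)$. To first order, $\widehat\lambda_k-\lambda_k=\lambda_k(1-\lambda_k)(h_k-\bar h_{k-1})$. Therefore
$$
z_k(h)=\Big(\frac{U_k}{\lambda_k(1-\lambda_k)}\Big)^{1/2}(\widehat\lambda_k-\lambda_k)+o_{\mathbf P}(n^{-1/2}).
$$
So the $\sqrt{n''}z_k(h)$ are asymptotically independent $\mathcal N(0,p^\circ/V_k)$. By (4.3), $\sqrt{n''}h$ is asymptotically normal modulo constants, and its inverse covariance is the form $\mathbf E_\pi\operatorname{Var}(h_\kappa\mid\ell)$.

From now on we represent vectors of probabilities and of counts by their first $d-1$ coordinates. Let $\Sigma_0=\operatorname{diag}(q^\circ)-q^\circ q^{\circ\top}$ be the multinomial covariance. To first order, $\widehat q-q$ is the vector $y$ with $y_k=q_k^\circ(h_k-\sum_iq_i^\circ h_i)$, and $y^\top\Sigma_0^{-1}y=\operatorname{Var}_\pi h_\kappa$. Consequently $\sqrt{n'}(\widehat q-q)$ is asymptotically $\mathcal N(0,\Sigma_1)$, where
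$$
\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\ \text{ has eigenvalues }\ 1/(c'e_j^\circ),\quad j<d.\tag{4.9}
$$
The pilot sample enters only through $(\widehat w_k)$, and the argument applies to any deterministic values with $\widehat w_k-V_k/V_1\to0$. By (4.7), the conclusion thus holds conditionally on the pilot sample, in probability. The same remark applies to the two total variation limits in Step 4.

**Step 3: the synthetic sample.** Let
$$
D=\Sigma_0^{1/2}\Big[\big(I-\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}\big)_++\frac\eta dI\Big]\Sigma_0^{1/2},
$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. The matrix $D$ is positive definite and is a continuous function of the ratios $u_k/U_d$ and $V_k/V_1$. Substituting $\widehat u_k$ and $\widehat w_k$ gives a consistent estimator $\widehat D$.

Draw an independent standard normal vector $W\in\mathbb R^{d-1}$. Let $N=(N_1,\dots,N_{d-1})$ be the coordinatewise rounding of
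$$
n'\widehat q+\sqrt{n'}\,\widehat D^{1/2}W,
$$
and put $N_d=n'-\sum_{k<d}N_k$. Then $N_k=n'q_k^\circ+o_{\mathbf P}(n)$, while $c'n'q_k^\circ+o_{\mathbf P}(n)$ of the $n''$ retained $X$-values lie in $I_k$. Since $c'>1$, with probability tending to one we can take the first $N_k$ of them in every cell $I_k$. We shuffle these $n'$ values and apply $\delta_{\widehat w}$ to them. This defines the rule.

**Step 4: the law of the synthetic sample.** Given all the labels, the retained $X$-values are independent. One with label $k<d$ has law $F(\cdot\mid I_k)$. One with label $d$ has law proportional to $\overline G\,dF$ on $I_d$. In both cases this is $Q_{F,\widetilde w}(\cdot\mid I_k)$, provided that $\widehat S(T)>0$, which has probability tending to one.

Let $\mathcal S(N)$ be the law obtained by drawing $N_k$ points from $Q_{F,\widetilde w}(\cdot\mid I_k)$ for each $k$ and shuffling them. The vector $N$ depends only on the pilot sample, the labels and $W$. Given these, the synthetic sample therefore has law $\mathcal S(N)$. A true sample from $Q_{F,\widetilde w}^{n'}$ has the same description, with $N$ multinomial with parameters $(n',q)$.

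Condition on the pilot sample. Let $\varphi_n(y)$ be the expected loss of $\delta_{\widehat w}$ under $\mathcal S(N)$ when $N$ is the rounding of $n'q+\sqrt{n'}y$. Set $\varphi_n(y)=1$ if some count is negative.

By the local limit theorem, the multinomial law is within $o_{\mathbf P}(1)$ in total variation of the rounded law $\mathcal N(n'q,n'\Sigma_0)$. So (4.8) gives
$$
\int\varphi_n\,d\mathcal N(0,\Sigma_0)\le r_n(G)+\Delta_n+o_{\mathbf P}(1).\tag{4.10}
$$

Next, the map $(y,D')\mapsto\mathcal N(y,D')$ is continuous in total variation at positive definite $D'$. By Step 2 and Skorokhod's representation, the law of $\sqrt{n'}(\widehat q-q)+\widehat D^{1/2}W$ is within $o_{\mathbf P}(1)$ of $\mathcal N(0,\Sigma_1+D)$ in total variation. Hence the conditional risk of our rule is
$$
\int\varphi_n\,d\mathcal N(0,\Sigma_1+D)+o_{\mathbf P}(1).\tag{4.11}
$$

**Step 5: comparison of the two Gaussian laws.** By (4.9), a single linear change of variables turns $\mathcal N(0,\Sigma_0)$ into the standard normal law and $\mathcal N(0,\Sigma_1+D)$ into a product law with variances
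$$
\sigma_j^{\circ2}+\eta/d,\qquad\text{where }\ \sigma_j^{\circ2}=\max\{1,1/(c'e_j^\circ)\}.
$$
For $a,b\ge1$ we have $\|\mathcal N(0,a)-\mathcal N(0,b)\|\le|a-b|$. Replacing these variances by $\sigma_j^2$ therefore costs at most
$$
\vartheta=\eta+\sup_{\mathbb F\times\mathbb G}\sum_j|\sigma_j^{\circ2}-\sigma_j^2| .
$$

By Theorem 2.1 and (4.4), both $\prod e_j$ and $\prod e_j^\circ$ are at least $p_0/2$. So all their factors are at least $p_0/2$, and in each product at most $\log(2/p_0)/\log c'$ factors are below $1/c'$. Only these indices contribute to the sum. Each contributes at most
$$
4p_0^{-2}|e_j-e_j^\circ|+2p_0^{-1}(c-c').
$$
By Lemma 6.1, $\vartheta$ is as small as we please if $c'$ is close to $c$ and $\eta$ is small.

By (2.1), (4.10) and (4.11), the conditional risk is at most
$$
\Psi_c\big(r_n(G)+\Delta_n+o_{\mathbf P}(1)\big)+\vartheta+o_{\mathbf P}(1).
$$
Lemma 6.3 gives $\Psi_c(r+x)\le\Psi_c(r)+\min\{1,p_0^{-1/2}x^{p_0/2}\}$ for $x\ge0$. Taking expectations, and using Jensen's inequality and Lemma 6.2(a), we bound the risk by
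$$
\Psi_c(r_n(G))+p_0^{-1/2}\Big(16\sqrt{\eta/(\varepsilon p_0)}\Big)^{p_0/2}+\vartheta+o(1).
$$
None of the error terms depends on the decision problem. Choosing $c'$, then $\varepsilon$, then $\eta$ makes the two middle terms smaller than any given $1/i$. Letting $i$ increase sufficiently slowly with $n$ completes the proof. $\square$

### 4.3. Proof of Theorem 2.3

The singular value decomposition of $K$ provides centred orthonormal systems $\phi=(\phi_j)_{j\le J}$ in $L^2(F^*)$ and $\psi=(\psi_j)_{j\le J}$ in $L^2(G^*)$ such that
$$
\mathbf E\,\phi(X)\psi(Y)^\top=\varrho:=\operatorname{diag}(\rho_1,\dots,\rho_J).
$$
Let $\phi^n$ and $\psi^n$ be obtained by clipping each component at $\pm n^{1/4}$. For $a,b\in\mathbb R^J$, define df's by
$$
dF_{n,a}\propto\exp(a^\top\phi^n/\sqrt n)\,dF,\qquad dG_{n,b}\propto\exp(b^\top\psi^n/\sqrt n)\,dG .
$$
The law of a recorded pair is then the exponential tilt of $P_{F,G}$ by $(a^\top\phi^n(x)+b^\top\psi^n(y))/\sqrt n$.

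The clipped functions converge in $L^2$ and are uniformly $o(\sqrt n)$. Expanding the normalizing constant and applying Lindeberg's theorem shows that these experiments are locally asymptotically normal, uniformly for bounded $(a,b)$. For $n$ pairs the information matrix is
$$
\mathcal I=\begin{pmatrix}I&\varrho\\ \varrho&I\end{pmatrix},
$$
and for $\lceil cn\rceil$ pairs it is $c\,\mathcal I$.

For large $n$ the map $a\mapsto F_{n,a}$ is injective. With $\alpha_j$ and $\tau$ as in (2.2), we may therefore define
$$
L_n(F_{n,a},\widehat a)=\mathbf 1\Big(\sum_{j\le J}\alpha_j(\widehat a_j-a_j)^2>\tau\Big).
$$

If $b$ is known, take
$$
\widehat a=n^{-1/2}\sum_{i\le n}\big(\phi^n(X_i)-\mathbf E_{F,G}\phi^n(X)\big)-\varrho b .
$$
By Le Cam's third lemma, $\widehat a-a$ is asymptotically standard normal, uniformly for bounded $(a,b)$. Its risk therefore tends to $r$ uniformly over $|a|,|b|\le k_n$, provided that $k_n\to\infty$ slowly enough. Take also $k_n\le n^{1/8}$, and put
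$$
\mathcal F_n=\{F_{n,a}:|a|\le k_n\},\qquad\mathcal G_n=\{G_{n,b}:|b|\le k_n\}.
$$
These compact sets shrink to $F$ and $G$. Their unions over $n$ thus satisfy [A1]–[A2]. This proves the first inequality.

If $b$ is unknown, we use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For a loss with closed, convex and symmetric sublevel sets, it bounds the asymptotic maximal risk from below by the expected loss of the efficient Gaussian error. The covariance of that error is the upper left block of $(c\,\mathcal I)^{-1}$, namely $\operatorname{diag}(1/(ce_j))$. By (2.2), the bound equals $\Psi_c(r)$. $\square$

### 4.4. Proof of Corollary 2.1

Part 1 follows from Theorem 2.2, since $e_1\ge\prod_je_j=p$. Parts 2 and 3 follow from Lemma 6.3. Their bounds do not involve $c$, so we may let $c$ decrease slowly to 1.

If $1<c<1/e_1$, then (2.2) gives $\Psi_c(r)>r$ for $0<r<1$, and Theorem 2.3 shows that part 1 fails. Finally, as $r\uparrow1$ we have $\tau\downarrow0$. So $(1-\Psi_c(r))/(1-r)$ tends to the ratio of the two Gaussian densities at the origin, which is $\prod_j\min\{1,ce_j\}^{1/2}$. As $c\downarrow1$, this decreases to $\sqrt p$. By Theorem 2.3, no larger constant is possible in part 2. $\square$

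### 4.5. Proof of Theorem 2.4

Fix $c>1$, and choose $c'$, $\varepsilon$, $\eta$, the grid and the pilot weight as in Section 4.2. Consider the problem with parameters $(F,F')$, where $F\in\mathcal F_n$ and $F'\sim_nF$, with data from $Q_{F',\widehat w}^{n'}$ and loss $L_n(F,\cdot)$. Let $\delta_{\widehat w}$ be within $3/n$ of minimax for it. By Lemma 6.2(b), its maximal risk is at most $r_n^+(G)+o_{\mathbf P}(1)$.

Apply $\delta_{\widehat w}$ directly to the $X$-values of the first $n'$ retained pairs outside the pilot sample. These are independent, with law proportional to $\overline G(x^\circ)\,dF(x)$. Define a df $F'$, depending on the pilot sample, by
$$
dF'(x)\propto\big(V_{\kappa(x)}/\widehat w_{\kappa(x)}\big)\,dF(x).
$$
By (4.6), $\widetilde w\,dF'$ is proportional to $\overline G(x^\circ)\,dF(x)$. Given the pilot sample, the data therefore have exactly the law $Q_{F',\widetilde w}^{n'}$.

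The density $dF'/dF$ is constant on $(T,\infty)$. By (4.7), it is uniformly $1+O_{\mathbf P}(n^{-1/2})$. Thus $F'\sim_nF$ with probability tending to one. By Lemma 6.2(a), the risk is at most
$$
r_n^+(G)+16\sqrt{\eta/(\varepsilon p_0)}+o(1).
$$
Here $c$ can be taken arbitrarily close to 1, and then $\eta$ arbitrarily small. A diagonal argument completes the proof. $\square$

## 5. Conclusion

The curve $\Psi_c$ gives the exact worst-case trade-off between sample size, risk and knowledge of the truncation distribution. The gain found by Wang (1989) is real, but it is limited in total, because all the relative efficiencies multiply to $p$. For problems with vanishing risk, and for the tail index, a model for $G$ saves only $o(n)$ observations. The results are asymptotic and concern minimax risks with bounded loss. They do not exclude finite-sample gains such as those reported by Mancer et al. (2021).

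## 6. Appendix

**Lemma 6.1.** *The operator $K$ is Hilbert–Schmidt, and $\sum_j|e_j-e_j^\circ|\to0$ as $\eta\to0$, uniformly on $\mathbb F\times\mathbb G$. The map $(F,G)\mapsto(\rho_j^2)\in\ell^1$ is continuous.*

*Proof.* With $k=\kappa(x)$ and $l=\ell(y)$, define the kernels
$$
H(x,y)=\frac{\mathbf 1(x\le y)}{(\overline G(x)F(y))^{1/2}},\qquad
H^\circ(x,y)=\mathbf 1(k\le l)\Big(\frac{u_k}{F(I_k)V_kU_l}\Big)^{1/2}.
$$
Multiplication by $(\overline G/p)^{1/2}$ is unitary from $L^2(F^*)$ to $L^2(F)$, and multiplication by $(F/p)^{1/2}$ is unitary from $L^2(G^*)$ to $L^2(G)$. So $H$, as an operator from $L^2(G)$ to $L^2(F)$, has singular values $1,\rho_1,\rho_2,\dots$

In the bases of normalized cell indicators, $H^\circ$ has the matrix $\pi_{kl}/(\pi_{k\cdot}\pi_{\cdot l})^{1/2}$, where columns with $v_l=0$ are omitted. Its singular values are therefore 1 and the numbers $\rho_j^\circ=(1-e_j^\circ)^{1/2}$.

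Fix $0<s<t$. For small $\eta$ we have $T>t$. We consider three regions.

- If $y\le s$, then $\overline G(x)$ and $V_k$ are at least $\overline G(s)$ wherever the respective kernel is nonzero. The integral of either squared kernel against $dF(x)$ is thus at most $1/\overline G(s)$.
- If $x>t$, then $F(y)$ and $U_l$ are at least $F(t)$ wherever the respective kernel is nonzero, and $u_k\le F(I_k)$. The integral of either squared kernel against $dG(y)$ is thus at most $1/F(t)$.
- If $x\le t$ and $y>s$, then $u_k=F(I_k)$, $(1-\eta)\overline G(x)\le V_k\le\overline G(x)$ and $|U_l-F(y)|\le\eta$. For small $\eta$, both kernels are uniformly bounded here. Their indicators differ only when $x$ and $y$ lie in the same cell, and this set has $F\otimes G$-measure at most $\eta$.

The first two regions contribute at most $G(s)/\overline G(s)+\overline F(t)/F(t)$ to the squared $L^2(F\otimes G)$ norm of either kernel. This is uniformly small for small $s$ and large $t$. On the third region, $H^\circ\to H$ in $L^2$, uniformly in $(F,G)$. Hence $\|H\|_2$ is uniformly bounded and $\|H-H^\circ\|_2\to0$ uniformly.

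The inequality of Mirsky (1960), which extends to Hilbert–Schmidt operators by finite-rank approximation, gives $\sum_j(\rho_j-\rho_j^\circ)^2\le\|H-H^\circ\|_2^2$. By the Cauchy–Schwarz inequality,
$$
\sum_j|e_j-e_j^\circ|\le\|H-H^\circ\|_2\big(\|H\|_2+\|H^\circ\|_2\big)\to0 .
$$
For a fixed grid the $e_j^\circ$ are continuous in $(F,G)$, which gives the last assertion. $\square$

**Lemma 6.2.** *Work in the setting of Step 1 of Section 4.2, and call $F'$ comparable to $F$ if $1/2\le dF'/dF\le2$. The following hold uniformly on $\mathbb F\times\mathbb G$.*

*(a) There is a function $\Delta_n$ of the pilot sample such that $\|Q_{F',\widehat w}^{n'}-Q_{F',\widetilde w}^{n'}\|\le\Delta_n$ for all $F'$ comparable to $F$, and*
$$
\mathbf E\Delta_n\le16\sqrt{\eta/(\varepsilon p_0)}+o(1).
$$

*(b) With probability tending to one, there is a Markov kernel, depending only on $\widehat w$ and $G$, that maps $Q_{F',\widehat w}^{n'}$ to within $o(1)$ of $Q_{F',\overline G}^n$. This holds simultaneously for all $F'$ comparable to some member of $\mathbb F$.*

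*Proof.* The count $M$ is binomial with success probability $F(t_1)\overline G(t_1)/p\ge F(t_1)/2$. So, with probability tending to one,
$$
M\ge\varepsilon nF(t_1)/4.\tag{6.1}
$$
Let $\omega_n=\sup_{\mathbb F\times\mathbb G}F\{x:\overline G(x)<n^{-1/2}\}$. Then $\omega_n\to0$, because $\mathbb F$ is tight and $\inf_{\mathbb G}\overline G(x)>0$ for each $x$. Choose $b_n\to\infty$ with $b_n\le\sqrt n$ and $b_n\omega_n\to0$, and put $B=\{x:\overline G(x)\ge b_n/n\}$.

The process $\widehat S(x)/S(x)$ is a martingale in $x$, with variance at most $1/(MS(x))$. Doob's inequality gives
$$
\mathbf P\Big(\sup_{S(x)\ge b_n/(2n)}|\widehat S(x)/S(x)-1|>\eta\ \Big|\ M\Big)\le\frac{2n}{\eta^2Mb_n}.
$$
By (4.1), $(1-\eta)\overline G(x)\le S(x^\circ)\le\overline G(x)/(1-\eta)$. Using also (6.1) and the Glivenko–Cantelli theorem, we find that, with probability tending to one,
$$
\widehat w\ge(1-2\eta)\overline G\ \text{ on }B,\qquad|\widehat w-\overline G|\le3\eta\ \text{ everywhere}.\tag{6.2}
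$$

(a) For probability measures we have $\|P^m-Q^m\|^2\le m\int(\sqrt{dP}-\sqrt{dQ})^2$. For nonzero vectors $f,g$ in a Hilbert space, the distance between $f/\|f\|_2$ and $g/\|g\|_2$ is at most $2\|f-g\|_2/\|f\|_2$. Comparability costs a further factor 4 in the squared bound. We may therefore take
$$
\Delta_n^2=\min\Big\{1,\ 16n'\,\frac{\int_T^\infty(\sqrt{\widehat w}-\sqrt{\widetilde w})^2\,dF}{\int\widehat w\,dF}\Big\}.
$$
Condition on $M$ and $\widehat S(T)$. If $\widehat S(T)=0$, both weights vanish beyond $T$. Otherwise, for $x>T$, the variable $M\widehat w(x)$ is binomial with mean $M\widetilde w(x)$, so that
$$
\mathbf E\big(\sqrt{\widehat w(x)}-\sqrt{\widetilde w(x)}\big)^2\le\operatorname{Var}\widehat w(x)/\widetilde w(x)\le1/M .
$$
This holds however small $\overline G(x)$ is, which is why no ordering of the tails is needed.

The numerator in $\Delta_n^2$ thus has conditional mean at most $\overline F(T)/M$. On (6.1), this is at most $4\eta/(\varepsilon n)$ by (4.1). On (6.2), the denominator is at least $p_0/2$. Since $n'\le2n$, we get $\mathbf E\Delta_n^2\le256\,\eta/(\varepsilon p_0)+o(1)$.

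(b) On (6.2), accept each observation $x$ with probability $(1-2\eta)\overline G(x)\mathbf 1_B(x)/\widehat w(x)$. Output the first $n$ accepted values, or arbitrary values if fewer than $n$ are accepted.

Put $p'=\int\overline G\,dF'\ge p_0/2$, and note that $\int_{B^c}\overline G\,dF'\le2b_n\omega_n/n$. The acceptance probability is at least
$$
\frac{(1-2\eta)p'}{p'+3\eta}-o(1)\ge1-\frac{8\eta}{p_0}-o(1)\ge1-0.08\,\varepsilon-o(1).
$$
Since $(1+\varepsilon)(1-0.08\,\varepsilon)>1$, at least $n$ values are accepted with probability tending to one. They are independent with law $Q_{F',\overline G}(\cdot\mid B)$. Their joint law differs from $Q_{F',\overline G}^n$ by at most $nQ_{F',\overline G}(B^c)\le4b_n\omega_n/p_0\to0$. $\square$

**Lemma 6.3.** *The function $\Psi_c$ is nondecreasing and subadditive on $[0,\infty)$. For $0\le r\le1$,*
$$
1-\Psi_c(r)\ge\sqrt p\,(1-r),\qquad\Psi_c(r)\le p^{-1/2}r^{p/2}.
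$$

*Proof.* The law of $(\sigma_jZ_j)$ has density
$$
\Lambda=\prod_{j\le J}(1-\alpha_j)^{1/2}\exp(\alpha_jZ_j^2/2)
$$
with respect to the law of $(Z_j)$. In particular $\Psi_c(0)=0$. By (2.1), $\Psi_c$ is nondecreasing and concave, and hence subadditive.

By Theorem 2.1, $\prod_{j\le J}(1-\alpha_j)\ge p$. So $\Lambda\ge\sqrt p$, and integrating $1-\varphi$ gives the first inequality.

For the second, put $x_j=\alpha_j/(1-\alpha_j)$. Then $1+\sum x_j\le\prod(1+x_j)\le1/p$, and therefore $\prod(1-px_j)\ge1-p\sum x_j\ge p$. It follows that
$$
\mathbf E\Lambda^{1+p}=\prod_{j\le J}(1-\alpha_j)^{p/2}(1-px_j)^{-1/2}\le p^{-1/2}.
$$
Hölder's inequality now gives $\Psi_c(r)\le p^{-1/2}r^{p/(1+p)}\le p^{-1/2}r^{p/2}$. $\square$
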